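# How noisy must policy gradients be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local minimax error of estimating a policy gradient for the linear quadratic regulator, including its leading constant. The result covers every stabilizing gain, all adaptive experiments with an input energy budget, and open-loop unstable systems observed over arbitrarily long horizons. It sharpens a lower bound of Ziemann, Tsiamis, Sandberg and Matni, which can be loose by factors exponential in the horizon or the dimension. As a consequence, losing control of a mode outside the unit circle always makes gradients noisy, whereas losing control of a mode on the circle need not.

## 1 Introduction

Policy gradient methods are a basic tool of reinforcement learning. On the linear quadratic regulator (LQR) they converge, provided that the gradient estimates are accurate enough [2]. It is therefore important to know what accuracy a given system permits.

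Ziemann, Tsiamis, Sandberg and Matni [1] proved a lower bound that applies to every estimator, and interpreted it as showing that ill-conditioning forces noisy gradients. Their bound depends on the experiment through a divergence, which can itself be large when the system is ill-conditioned. To decide which limits of control are limits of learning, one must optimize over experiments and prove a matching upper bound. We do both.

**Problem Formulation.** Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\tag{1}$$
with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and i.i.d. noise $w_t\sim N(0,\Sigma)$. Let $J(K;S)$ be the long-run average of $\mathbf E[x_t^\top Qx_t+u_t^\top Ru_t]$ under $u_t=Kx_t$. The matrices $Q,R,\Sigma\succ0$ are known and $S=[A\ B]$ is unknown. For a fixed gain $K$, the task is to estimate $g(S)=\nabla_KJ(K;S)$.

As in [1], the learner collects $N$ trajectories of length $T\ge2$. An *experiment* $\mathsf p$ chooses each input as a function of all earlier data and auxiliary randomness, subject to
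$$\sum_{n=1}^N\sum_{t=0}^{T-1}\mathbf E\|u_{t,n}\|^2\le\beta NT,\qquad\beta>0.\tag{2}$$

### 1.1 Related Work

The closest work is [1], whose main theorem is recalled in (8). Particular gradient estimators are analyzed in [3, 4], and van Trees lower bounds on the excess control cost appear in [5, 6].

Wagenmaker, Simchowitz and Jamieson [7] characterize optimal exploration for smooth decision problems. Active identification is studied in [8] and, by semidefinite programming, in [9]. These optimality guarantees hold up to constant factors and assume that $A$ is stable. Least squares from many passive trajectories needs no stability assumption [10, 11], and our Lemma 4 is a variant of those results.

Several of our tools have precedents. Gaussian priors are classical in local minimax theory [12] and are used in [7]. Designing inputs from a preliminary estimate is standard [13], as is feedback from estimated disturbances [14]. Convexity of Gaussian design criteria is shown for diagonal designs in [15].

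### 1.2 Contribution

Theorem 1 is a finite-sample lower bound for any experiment and any stabilizing gain. Our main result, Theorem 2, shows that the optimal error is asymptotic to $\Phi/\sqrt{NT}$, where $\Phi$ is given by a convex program. It assumes neither stability of $A$ nor any relation between $N$ and $T$. Section 2.2 uses this formula to examine when ill-conditioning produces noise, and Theorem 3 treats a bounded number of trajectories.

### 1.3 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\mathcal B_\varepsilon(S)$ for the closed Frobenius ball. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\oint$ is the average over $|\zeta|=1$.

Put $d=d_x+d_u$, $z_t=(x_t,u_t)$ and $V=\sum_{n}\sum_{t<T}z_{t,n}z_{t,n}^\top$. *White inputs* are i.i.d. $N(0,\beta I/d_u)$. On every system they give $\mathbf EV\succeq NT\min\{\beta/d_u,\lambda_{\min}(\Sigma)/2\}I$.

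A $d\times d$ matrix $\Lambda\succeq0$ has an *associated feedback*
$$u=Fx+(\Lambda^{uu}-F\Lambda^{xx}F^\top)^{1/2}\eta,\qquad F=\Lambda^{ux}(\Lambda^{xx})^\dagger,\quad\eta\sim N(0,I).$$
If $x$ has covariance $\Lambda^{xx}$, then $(x,u)$ has covariance $\Lambda$. If $\Lambda^{xx}=S\Lambda S^\top+\Sigma$, then $A+BF$ is stable by Lyapunov's theorem, and $\Lambda$ is the stationary covariance. For $\Lambda\succ0$ and $E$ of full row rank, we also use the projection inequality
$$\Lambda^{-1}\succeq E^\top(E\Lambda E^\top)^{-1}E.\tag{3}$$

**Policy Gradients.** Suppose that $L=A+BK$ is stable. Let $P=Q+K^\top RK+L^\top PL$, $\Gamma=\Sigma+L\Gamma L^\top$ and $\Psi=R+B^\top PB$. By [2, Lemma 1],
$$g(S)=2(RK+B^\top PL)\Gamma.\tag{4}$$
This is smooth in $S$, and we denote its derivative by $\mathcal D_S$.

**Lemma 1.** *Let $K$ be the optimal gain $K_\star$ of $S$. For $\Delta=[\Delta_A\ \Delta_B]$ put $\Delta_L=\Delta_A+\Delta_BK$. Then*
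$$\mathcal D_S\Delta=2(\Delta_B^\top PL+B^\top P\Delta_L+B^\top P'L)\Gamma,\qquad P'=L^\top P'L+\Delta_L^\top PL+L^\top P\Delta_L.\tag{5}$$
*If $\dot\Lambda$ is the derivative of the stationary covariance of $z_t$ along $K_\star+sY$, then*
$$\langle Y,\mathcal D_S\Delta\rangle=2\langle\Delta,PS\dot\Lambda\rangle.\tag{6}$$

*Proof.* The bracket in (4) vanishes at $K_\star$. This gives (5) and shows that $P$ is stationary in $K$. For (6), differentiate $\nabla_SJ=2PS\Lambda$ along $Y$, where $\Lambda$ is the stationary covariance. ∎

When $d_u=1$, $Q=I$, $R=1$ and $K=K_\star$, Kalman's return difference identity [16] reads
$$|1+Kh|^2+\|h\|^2=\Psi\quad(|\zeta|=1),\qquad h=(\zeta I-L)^{-1}B.\tag{7}$$
Here $1+Kh=\chi_A/\chi_L$ is the ratio of the characteristic polynomials.

## 2 The Complexity of Policy Gradient Estimation

### 2.1 Local Minimax Complexities

Assume that $K$ stabilizes every system in $\mathcal B_\varepsilon(S)$. Call an experiment admissible if (2) holds for all these systems, and define
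$$\mathfrak M^{\mathsf p}(\varepsilon;S)=\inf_{\hat g}\sup_{S'\in\mathcal B_\varepsilon(S)}\mathbf E_{S'}\|\hat g-g(S')\|,\qquad\mathfrak M(\varepsilon;S)=\inf_{\mathsf p\text{ admissible}}\mathfrak M^{\mathsf p}(\varepsilon;S).$$
Theorem 1 of [1] states that, at $K=K_\star$,
$$\mathfrak M^{\mathsf p}(\varepsilon;S)\ge\sup_{S'=S+\Delta_B[-K\ I]\in\mathcal B_\varepsilon(S)}\|\Delta_B^\top PL\Gamma\|\Big(1-\sqrt{\tfrac12d_{\mathsf{KL}}(S,S')}\Big).\tag{8}$$

**Randomizing the Hard Instance.** We perturb all entries of $S$ at once. For a standard Gaussian $d_x\times d$ matrix $Z$ and $C\succeq0$, let
$$\phi_S(C)=\mathbf E\big\|\mathcal D_S(\Sigma^{1/2}ZC^{1/2})\big\|.$$
Lemmas 2–4 are proved in the appendix.

**Lemma 2.**

*(a) $\phi_S(C)$ is continuous in $(S,K,C)$, nondecreasing in $C$, and satisfies $\phi_S(tC)=\sqrt t\,\phi_S(C)$.*

*(b) $\Lambda\mapsto\phi_S(\Lambda^{-1})$ is convex on $\Lambda\succ0$.*

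*(c) $\|\mathcal D_S\Delta\|\le\sqrt{\pi/2}\,\|\Sigma^{-1/2}\Delta\Lambda^{1/2}\|_F\,\phi_S(\Lambda^{-1})$ for all $\Delta$.*

**Theorem 1.** *Suppose that $\|\mathcal D_S\Delta\|\le\ell_1\|\Delta\|_F$ and $\|g(S+\Delta)-g(S)-\mathcal D_S\Delta\|\le\ell_2\|\Delta\|_F^2$ whenever $\|\Delta\|_F\le\varepsilon$. For all $N,T$, every admissible experiment and every $\lambda>0$,*
$$\mathfrak M^{\mathsf p}(\varepsilon;S)\ge\inf_{S'\in\mathcal B_\varepsilon(S)}\phi_S\big((\mathbf E_{S'}V+\lambda I)^{-1}\big)-\Big(\ell_2+\frac{4\ell_1}{\varepsilon}\Big)\frac{d\operatorname{tr}\Sigma}{\lambda}.$$

To compare with (8), suppose $G=\mathbf E_SV\succ0$ and put $r=\|\Sigma^{-1/2}(S'-S)G^{1/2}\|_F$, so that $d_{\mathsf{KL}}=r^2/2$. The expression in (8) equals $\frac12\|\mathcal D_S(S'-S)\|(1-r/2)$. By Lemma 2(c), it never exceeds $0.32\,\phi_S(G^{-1})$.

*Proof of Theorem 1.* Let $m$ be the infimum in the statement, and let $\hat g$ have worst-case risk $r$. Put $\hat e=\hat g-g(S)$ if this has norm at most $2\ell_1\varepsilon$, and $\hat e=0$ otherwise. Then
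$$\|\hat e-\mathcal D_S\Delta\|\le\begin{cases}\|\hat g-g(S+\Delta)\|+\ell_2\|\Delta\|_F^2,&\|\Delta\|_F\le\varepsilon,\\3\ell_1\|\Delta\|_F^2/\varepsilon,&\|\Delta\|_F>\varepsilon.\end{cases}$$
Draw $\Delta=\lambda^{-1/2}\Sigma^{1/2}Z$ and run the experiment on $S+\Delta$. With $s^2=\mathbf E\|\Delta\|_F^2=d\operatorname{tr}\Sigma/\lambda$, we obtain
$$\mathbf E\|\hat e-\mathcal D_S\Delta\|\le r+(\ell_2+3\ell_1/\varepsilon)s^2.$$

The input rule does not depend on $\Delta$, so it cancels from Bayes' formula. Hence the posterior of $\Delta$ is a translate of the law of $\Sigma^{1/2}Z(V+\lambda I)^{-1/2}$, however adaptive the experiment. By the triangle inequality, translating a symmetric random matrix cannot decrease its expected norm. Thus
$$\mathbf E\|\hat e-\mathcal D_S\Delta\|\ge\mathbf E\,\phi_S\big((V+\lambda I)^{-1}\big)\ge m\,\mathbf P(\|\Delta\|_F\le\varepsilon).$$
The last step uses Lemma 2(b) and Jensen's inequality conditionally on $\Delta$. Finally, $m\le\phi_S(I/\lambda)\le\ell_1s$ and $\mathbf P(\|\Delta\|_F>\varepsilon)\le s/\varepsilon$, so the right side is at least $m-\ell_1s^2/\varepsilon$. ∎

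**Optimizing the Experiment.** Let $\mathcal C_T(S)$ consist of the averages $\Lambda=\frac1T\sum_{t<T}\Lambda_t$ such that
$$\Lambda_t\succeq0,\qquad\Lambda_0^{xx}=0,\qquad\Lambda_{t+1}^{xx}=S\Lambda_tS^\top+\Sigma,\qquad\operatorname{tr}\Lambda^{uu}\le\beta.$$
Every experiment satisfying (2) has $\mathbf E_SV/(NT)\in\mathcal C_T(S)$. Summing the recursion shows that $\mathcal C_T(S)$ is contained in
$$\mathcal C_\infty(S)=\{\Lambda\succeq0:\ \Lambda^{xx}\preceq S\Lambda S^\top+\Sigma,\ \operatorname{tr}\Lambda^{uu}\le\beta\}.\tag{9}$$
For $\tau\in\{2,3,\dots,\infty\}$, define the convex program
$$\Phi_\tau(S)=\inf\{\phi_S(\Lambda^{-1}):\Lambda\in\mathcal C_\tau(S),\ \Lambda\succ0\}.$$
In particular, $\Phi_\tau\ge\Phi_\infty$.

**Theorem 2.** *Let $\varepsilon_0\ge0$ and let $K$ stabilize every system in $\mathcal B_{\varepsilon_0}(S)$. Suppose that $N\to\infty$ and $T\to\tau\in\{2,3,\dots,\infty\}$ at any relative speed, that $\varepsilon\to\varepsilon_0$, and that $\varepsilon\sqrt{NT}\to\infty$. Then*
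$$\sqrt{NT}\;\mathfrak M(\varepsilon;S)\longrightarrow\sup_{S'\in\mathcal B_{\varepsilon_0}(S)}\Phi_\tau(S').$$

For shrinking neighborhoods the limit is $\Phi_\tau(S)$. The single matrix inequality (9) thus governs long experiments on stable, marginally stable and explosive systems alike. The proof works with any norm in place of the operator norm.

We need two more lemmas. A *linear design* is a matrix $\mathcal U$ mapping $\xi=(\Sigma^{-1/2}w_t,\eta_t)_{t<T}$ to $(u_t)_{t<T}$, where $u_t$ depends only on $w_{<t}$ and $\eta_{\le t}$. Let $\Lambda_{\mathcal U}(S')=\frac1T\sum_{t<T}\mathbf Ez_tz_t^\top$ when $\xi$ is standard Gaussian and the system is $S'$.

Let $W$ have full row rank, with kernel the invariant subspace of $A$ belonging to the eigenvalues of modulus at least one. Then $WA=A_sW$ with $A_s$ stable. Put $\bar W=\operatorname{diag}(W,I_{d_u})$, and let $\bar{\mathcal C}$ be the set (9) for the system $[A_s\ WB]$ with noise covariance $W\Sigma W^\top$. If $A$ has no stable eigenvalue, then $\bar W=[0\ I]$ and only the trace constraint remains.

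**Lemma 3.**

*(a) If $S_j\to S$, $\Lambda_j\in\mathcal C_\tau(S_j)$ and $0<\delta_j\to0$, then $\liminf_j\phi_S((\Lambda_j+\delta_jI)^{-1})\ge\Phi_\tau(S)$.*

*(b) For each $\theta>0$ there are $H\succ0$, $\beta'<\beta$ and $c,r>0$ with the following property. For $T=\tau$, or all large $T$ if $\tau=\infty$, some linear design satisfies $\|\mathcal U\|_F^2\le\beta'T$, $\|\mathcal U\|\le c$, and*
$$\Lambda_{\mathcal U}(S')\succeq H,\qquad\phi_{S'}(H^{-1})\le\Phi_\tau(S)+\theta\qquad\text{for all }S'\in\mathcal B_r(S).$$

*(c) $\Phi_\infty(S)=\inf\{\phi_S(\bar W^\top\bar\Lambda^{-1}\bar W):\bar\Lambda\in\bar{\mathcal C},\ \bar\Lambda\succ0\}$.*

**Lemma 4.** *Suppose that under $S'$ the regressors $z_{t,n}$ are jointly centered Gaussian, with $G=\mathbf EV\succ0$. Suppose that, for each $v$, the covariance matrix of $(v^\top z_{t,n})_{t,n}$ has norm at most $v^\top Gv/\nu$, where $\nu\ge17d$. Then the least squares estimate $\hat S$ satisfies*
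$$\mathbf E\|\Sigma^{-1/2}(\hat S-S')G^{1/2}\|_F^{4/3}\le C,\qquad\mathbf E\|\mathcal D_{S'}(\hat S-S')\|\le(1+\delta(\nu))\,\phi_{S'}(G^{-1}).$$
*Here $C$ and $\delta$ depend only on the dimensions, and $\delta(\nu)\to0$ as $\nu\to\infty$. For i.i.d. Gaussian trajectories one may take $\nu=N$.*

*Proof of Theorem 2.*

*Lower bound.* If $\varepsilon_0=0$, apply Theorem 1 with $\lambda=\delta NT$ and $\delta=(\varepsilon\sqrt{NT})^{-1/2}$. After multiplication by $\sqrt{NT}$ the remainder is $O(\delta)$. Lemma 3(a) then gives $\liminf\sqrt{NT}\,\mathfrak M\ge\Phi_\tau(S)$.

If $\varepsilon_0>0$, apply this to balls of radius $(NT)^{-1/4}$ around interior points of $\mathcal B_{\varepsilon_0}(S)$. By Lemmas 2(a) and 3(a), $\Phi_\tau$ is lower semicontinuous, since the proof of Lemma 3(a) also allows $\phi_{S_j}$ in place of $\phi_S$. Hence its suprema over the open and closed balls agree.

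*The learner.* Fix $\theta\in(0,1)$ and $\alpha>0$, and apply Lemma 3(b) at every point of $\mathcal B_{\varepsilon_0}(S)$. Choose finitely many centers $S^{(i)}$, with data $(\mathcal U_i,H_i,r_i)$, whose open balls of radius $r_i/3$ cover this set. Eventually they also cover $\mathcal B_\varepsilon(S)$. Let $\beta'$ and $c$ be the largest of the corresponding constants.

1. Run $N_1=\lceil\theta N\rceil$ trajectories with white inputs and compute the least squares estimate $\hat S_1$. Take the first $i$ with $\|\hat S_1-S^{(i)}\|_F\le2r_i/3$, or $i=1$ if there is none.
2. On each of the other $N_2$ trajectories, form the residuals $\hat w_t=x_{t+1}-\hat S_1z_t$. Play $\mathcal U_i\hat\xi$, where $\hat\xi=(\Sigma^{-1/2}\hat w_t,\eta_t)_{t<T}$. If the next input would take the energy of this stage above $\beta N_2T$, abort and use zero inputs thereafter.
3. Let $\hat S_2$ be the least squares estimate from stage 2. Put $\hat S=\hat S_2$ if there was no abort and $\|\hat S_2-\hat S_1\|_F\le\alpha/\sqrt{NT}$. Otherwise put $\hat S=\hat S_1$.
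4. Output $\tilde g(\hat S)$, where $\tilde g$ is smooth, compactly supported, and equal to $g$ near $\mathcal B_{\varepsilon_0}(S)$.

This experiment satisfies (2) on every system. In the analysis, $\hat S_2$ refers to stage 2 run without the abort rule, which does not change $\hat S$. All estimates are uniform in the true system $S'\in\mathcal B_\varepsilon(S)$. Constants $C$ do not depend on $N$, $T$ or $\alpha$.

*The residuals are accurate even if the state explodes.* Let $G_1$ be the expected Gram matrix of stage 1, and put $\Xi=\Sigma^{-1/2}(\hat S_1-S')G_1^{1/2}$. By Lemma 4, the event $\mathcal G=\{\|\Xi\|_F\le N^{1/4}\}$ has probability $1-o(1)$. On it, $\hat S_1-S'=o(1)$, so both $\hat S_1$ and $S'$ lie in $\mathcal B_{r_i}(S^{(i)})$.

Condition on stage 1 and assume $\mathcal G$. Consider the linear map
$$\mathcal E:(\Sigma^{-1/2}w_t,u_t)_{t<T}\longmapsto\big(\Sigma^{-1/2}(S'-\hat S_1)z_t\big)_{t<T},$$
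where $z$ is the trajectory of $S'$ driven by $w$ and $u$. On a fresh trajectory with white inputs, its output has mean square norm exactly $\|\Xi\|_F^2/N_1$. Therefore
$$\|\mathcal E\|^2\le\|\mathcal E\|_F^2\le\max\{1,d_u/\beta\}\,\|\Xi\|_F^2/N_1=o(1),$$
with no dependence on $T$ or on the growth of the state.

In stage 2, $\hat\xi$ is a linear function of $\xi$, and $\|\hat\xi-\xi\|\le\|\mathcal E\|(\|\xi\|+c\|\hat\xi\|)$. So $\hat\xi$ is centered Gaussian with covariance $I+o(1)$ in operator norm. By the definition of $\hat w_t$, the observed trajectory is *exactly* that of the system $\hat S_1$ driven by $\hat\xi$ under the design $\mathcal U_i$. The expected Gram matrix of stage 2 thus satisfies
$$G_2\succeq(1-o(1))N_2T\,\Lambda_{\mathcal U_i}(\hat S_1)\succeq(1-o(1))N_2T\,H_i.\tag{10}$$

The input energies of these trajectories are i.i.d. Gaussian quadratic forms. Each has mean at most $(1+o(1))\beta'T$ and variance at most twice its squared mean. By Chebyshev's inequality, an abort has probability $o(1)$.

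*The risk.* Let $X_j=\sqrt{NT}(\hat S_j-S')$ and $X=\sqrt{NT}(\hat S-S')$. By Lemma 4 and (10), $X_1$ and $X_2\mathbf 1_{\mathcal G}$ are bounded in $L^{4/3}$. Writing $\Phi^\star$ for the supremum in the theorem, we also have
$$\mathbf E\,\mathbf 1_{\mathcal G}\|\mathcal D_{S'}X_2\|\le\frac{\Phi^\star+\theta}{\sqrt{1-\theta}}+o(1).$$

We always have $\|X\|_F\le\|X_1\|_F+\alpha$. Hence aborts and $\mathcal G^c$ contribute $o(1)$ to $\mathbf E\|\mathcal D_{S'}X\|$. Outside these events, $X\ne X_2$ requires $\|X_2-X_1\|_F>\alpha$, and then $X=X_1$. This case has probability at most $C\alpha^{-4/3}$, and contributes at most $C\alpha^{-1/3}$ by Hölder's inequality.

Finally, $\tilde g$ has bounded first and second derivatives, so
$$\big\|\sqrt{NT}(\tilde g(\hat S)-g(S'))-\mathcal D_{S'}X\big\|\le C\min\Big\{\|X\|_F,\frac{\|X\|_F^2}{\sqrt{NT}}\Big\}\le\frac{C\|X\|_F^{4/3}}{(NT)^{1/6}}.\tag{11}$$
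Let $N\to\infty$, then $\alpha\to\infty$, and then $\theta\to0$. ∎

### 2.2 Consequences of Theorem 2

Throughout this subsection $K=K_\star$, and $Q,R,\Sigma$ are identity matrices.

**Scalar Systems.** In one dimension the program has a closed form.

**Corollary 1.** *Let $S=[a\ b]$ and $\kappa=2L/(1+L^2)$. Then*
$$\Phi_\infty=\sqrt{\frac8\pi}\,P\Gamma^2(1+L^2)\max\Big\{\frac{|\kappa-a|}{\sqrt\beta},\ \frac{|b|(1-a\kappa)}{\sqrt{1-a^2+b^2\beta}}\Big\},$$
*where the second entry is omitted if $|a|\ge1$.*

*Proof.* By (5) and $bK=L-a$, we have $\mathcal D_S\Delta=2P\Gamma^2(1+L^2)\Delta v$ with $v=(b,\kappa-a)^\top$. The case $|a|\ge1$ follows from Lemma 3(c).

For $|a|<1$ we must minimize $v^\top\Lambda^{-1}v$. Use the coordinates $(y,u)$ with $y=(1-a^2)x-abu$. Then (9) becomes $\Lambda^{yy}\le1-a^2+b^2\Lambda^{uu}$ and $\Lambda^{uu}\le\beta$, while $v$ becomes $(v_y,v_u)=(b(1-a\kappa),\kappa-a)$. The correlation of $y$ and $u$ is unconstrained, and the infimum over it is $\max\{v_y^2/\Lambda^{yy},v_u^2/\Lambda^{uu}\}$. ∎

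For $|a|>1$ and $b\to0$ this gives $\Phi_\infty\sim\sqrt{8/\pi}\,|a|^3/(b^2\sqrt\beta)$. In contrast, white inputs give $\mathbf Ex_{T-1}^2\ge a^{2T-4}$, so for fixed $a,b$ the right side of (8) is only $O(|a|^{-T}/\sqrt N)$. The scalar calculation in [1] bounds the state variance by $\Gamma$ and does not cover this experiment.

**Multivariate Systems.** When $K_\star$ has a left nullspace, Corollary 1 of [1] gives a constant of order $\|PL\Gamma\|/\sqrt\beta$. We gain a dimensional factor.

**Corollary 2.** *If the left nullspace of $K_\star$ has dimension $k\ge1$, then*
$$\Phi_\tau\ge\sqrt{\frac{8k}{\pi\beta}}\max\big\{\|PL\Gamma\|_F,\ \sqrt k\,\|PL\Gamma\|\big\}.$$

*Proof.* Let the columns of $O$ be an orthonormal basis of the nullspace. Apply (3) with $E=[0\ O^\top]$, and then (5). This gives $\phi_S(\Lambda^{-1})\ge2\mathbf E\|U^{-1/2}Z'PL\Gamma\|$, where $U=O^\top\Lambda^{uu}O$ and $Z'$ is a standard Gaussian $k\times d_x$ matrix.

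This bound is convex and nonincreasing in $U$, as in Lemma 2, and invariant under orthogonal conjugation. It is therefore smallest at $U=\beta I/k$. Restrict to one row of $Z'$, or to a top singular vector of $PL\Gamma$. In both cases use $\mathbf E\|y\|\ge\sqrt{2/\pi}\,(\mathbf E\|y\|^2)^{1/2}$, valid for centered Gaussian vectors $y$. ∎

The next result needs no nullspace. It shows in general that poor controllability of a strictly unstable mode makes gradients noisy.

**Proposition 1.** *If $\rho(A)\ge1+\delta$ with $\delta>0$, and $\|S\|\le\mu$, then $\Phi_\tau\ge c\|K_\star\|/\sqrt\beta$ with $c=c(\delta,\mu,d_x)>0$. Consequently, $\Phi_\tau\to\infty$ along any sequence of stabilizable systems whose limit has an uncontrollable eigenvalue outside the closed unit disc.*

*Proof.* The second claim follows from the first, because a bounded subsequence of gains would have a limit point with $\rho(A+BK)\le1$. By Lemma 2(c) and the budget, it suffices to find $\Delta_B\neq0$ with $\|\mathcal D_S[0\ \Delta_B]\|\ge c\|K\|\|\Delta_B\|$.

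If $d_u\ge2$, choose a skew-symmetric $\Omega$ with $\|\Omega\|=1$ and $\|\Omega K\|=\|K\|$, and let $\Delta_B=B\Omega$. Since $B^\top PL=-K$, equation (5) gives $P'=0$ and $\mathcal D_S[0\ \Delta_B]=2\Psi\Omega K\Gamma$. This suffices because $\Psi,\Gamma\succeq I$.

Now let $d_u=1$. Choose a unit vector $\omega$ with $\omega^*A=a\omega^*$ and $|a|\ge1+\delta$. Put $b=\omega^*B\ne0$ and $\Delta_B=P^{-1}\operatorname{Re}(b\omega)$. Noise-free closed-loop trajectories satisfy $\omega^*x_0=-b\sum_{t\ge0}a^{-t-1}u_t$. By Cauchy–Schwarz, $P\succeq(|a|^2-1)\omega\omega^*/|b|^2$. Together with $P\succeq I$, this gives
$$\|\Delta_B\|\le|b|^2/\sqrt{|a|^2-1}.\tag{12}$$

Let $q(\zeta)=\sum_{k\ge1}q_k\zeta^k$ be a real polynomial with $\sum q_k^2=1$, and put $Y^\top=\Gamma^{-1}\sum_kq_kL^{k-1}B$. Using $BK=L-A$, $\Gamma=\sum_kL^k(L^k)^\top\succeq I$ and Cauchy–Schwarz, we get
$$\|Y\|\|K\|\le\Big\|\Gamma^{-1/2}\sum_kq_kL^{k-1}(L-A)\Big\|\le1+\mu.\tag{13}$$

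Along $K+sY$ we have $\dot\Gamma-L\dot\Gamma L^\top=q(L)BB^\top+BB^\top q(L)^\top$, so $\dot\Gamma=2\oint(\operatorname{Re}q)\,hh^*$. Optimality, (7) and $\oint q=0$ give
$$\dot\Lambda^{uu}=-\operatorname{tr}\dot\Gamma=2\oint(\operatorname{Re}q)\,|1+Kh|^2.$$
Moreover, $\dot\Gamma=S\dot\Lambda S^\top$ and $\omega^*h=b(1+Kh)/(\zeta-a)$. Since $\operatorname{Re}q$ and $|1+Kh|$ are invariant under $\zeta\mapsto\bar\zeta$, equation (6) yields
$$\langle Y,\mathcal D_S[0\ \Delta_B]\rangle=|b|^2\dot\Lambda^{uu}-(|a|^2-1)\,\omega^*\dot\Gamma\omega=2|b|^2\oint(\operatorname{Re}q)\,f,\tag{14}$$
where
$$f=\frac{|\chi_A|^2}{|\chi_L|^2}\,p,\qquad p=1-\frac{|a|^2-1}{2}\Big(\frac1{|\zeta-a|^2}+\frac1{|\zeta-\bar a|^2}\Big).$$

The supremum of (14) over $q$ is $\sqrt2\,|b|^2\|f-\oint f\|_{L^2}$. The function $p(e^{it})=-2\sum_{k\ge1}\operatorname{Re}(a^{-k})\cos kt$ is nonzero with mean zero, so its positive and negative parts $p^\pm$ are both nonzero. On the support of one of them, $|f-\oint f|\ge|f|$. As $|\chi_L|\le2^{d_x}$,
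$$\Big\|f-\oint f\Big\|_{L^2}\ge4^{-d_x}\min_\pm\big\||\chi_A|^2p^\pm\big\|_{L^2}.$$
The right side is positive and continuous on the compact set of permitted pairs $(A,a)$. Combining this with (12)–(14) finishes the proof. ∎

**An Ill-Conditioned System with Accurate Gradients.** Proposition 1 does not extend to the unit circle. For $\gamma\in(0,1]$, consider
$$A=\begin{bmatrix}1&\gamma&0\\0&1&1\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix}.\tag{15}$$

**Proposition 2.** *System (15) satisfies $1-\rho(L)\le2\gamma$, $J(K_\star;S)\gtrsim\gamma^{-1}$ and $\|PL\Gamma\|\gtrsim\gamma^{-2}$. Nevertheless, $\Phi_\infty\lesssim1/\sqrt\beta$ uniformly in $\gamma$.*

Thus a closed loop near marginal stability, with diverging cost, need not have noisy gradients. This is consistent with (8): a good experiment lets the integrators drift, which makes the divergence in (8) large. The horizon and neighborhood needed to approach $\Phi_\infty$ depend on $\gamma$.

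*Proof.* Put $\sigma=\zeta-1$ and $K=-(k_1,k_2,k_3)$. Then $\chi_L=\sigma^3+k_3\sigma^2+k_2\sigma+k_1\gamma$. With $\mathcal R=(\zeta I-L)^{-1}$, direct calculation gives
$$h=\frac{(\gamma,\sigma,\sigma^2)^\top}{\chi_L},\qquad1+Kh=\frac{\sigma^3}{\chi_L},\qquad e_3^\top\mathcal R=\frac{(-k_1\sigma,\,-k_2\sigma-k_1\gamma,\,\sigma^2)}{\chi_L}.$$
By (7), $\Psi|\chi_L|^2=|\sigma|^6+|\sigma|^4+|\sigma|^2+\gamma^2$ on the circle. Since $\oint|\chi_L|^2\ge1$, we have $1\le\Psi\le85$, and hence $|\chi_L|\asymp|\sigma|+\gamma$.

Evaluating at $\zeta=1$ gives $k_1^2=1/\Psi$, and $k_2,k_3$ are bounded because $\chi_L$ is stable. From $A=(I+BB^\top P)L$ we get $\det L=1/\Psi$. So $L$ and $L^{-1}$ are bounded. Cramer's rule gives $\|\mathcal R\|\lesssim1/(|\sigma|+\gamma)$, while $h$ and $e_3^\top\mathcal R$ are bounded.

*Ill-conditioning.* We have $\Psi\chi_L(\zeta)\chi_L(1/\zeta)=s^3+s^2+s+\gamma^2$ with $s=2-\zeta-1/\zeta$. This cubic has a root in $[-4\gamma^2/3,0)$. So $L$ has an eigenvalue $\lambda\in[1/3,1)$ with $1-\lambda\le2\gamma$. Its unit eigenvector $v$ satisfies $v^\top Pv\ge1/(1-\lambda^2)$ and $\Gamma\succeq vv^\top/(1-\lambda^2)$. Hence $J=\operatorname{tr}P\gtrsim\gamma^{-1}$ and $\|PL\Gamma\|\gtrsim\operatorname{tr}(L^\top PL\Gamma)\gtrsim\gamma^{-2}$.

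*Covariances.* Let dots denote derivatives in the gain along a unit vector $Y$. Then $\Gamma=\oint\mathcal R\mathcal R^*$, $\dot{\mathcal R}=hY\mathcal R$, and the derivative of $K\mathcal R$ is $(1+Kh)Y\mathcal R$. The preceding estimates and optimality give
$$\|\Gamma\|,\|\dot\Gamma\|\lesssim\gamma^{-1},\qquad\Gamma_{33},|\dot\Gamma_{33}|\lesssim1,\qquad|\operatorname{tr}\dot\Gamma|=|\dot\Lambda^{uu}|\lesssim\oint|1+Kh|\,\|\mathcal R\|^2\lesssim1.$$
For every stabilizing gain, entries $(2,2)$ and $(1,2)$ of the Lyapunov equation read
$$2\Gamma_{23}+\Gamma_{33}+1=0,\qquad\Gamma_{13}+\gamma\Gamma_{22}+\gamma\Gamma_{23}=0.$$
So the third rows of $\Gamma$ and $\dot\Gamma$ are bounded. The third row of the Lyapunov equation is $(e_3^\top+K)\Gamma L^\top=e_3^\top(\Gamma-I)$, so $K\Gamma$ is bounded too.

*Sensitivity to $B$.* Let $\Pi$ commute with $A$, and put $M=I+t\Pi$. By the substitution $x=M\tilde x$, the cost of $K$ on $[A\ MB]$ equals the cost of $KM$ on $[A\ B]$ with state weight $M^\top M$ and noise covariance $(M^\top M)^{-1}$.

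At $K_\star$ the gradient vanishes for every noise covariance, and the Hessian is $Y\mapsto2\Psi Y\Gamma$. Differentiating in $K$ and $t$ therefore gives
$$\langle Y,\mathcal D_S[0\ \Pi B]\rangle=2\langle Y,\Psi K\Pi\Gamma\rangle+2\operatorname{tr}(\Pi\dot\Gamma).$$
By the covariance bounds, this is bounded for each of
$$\Pi=I,\qquad\Pi=A-I=\gamma e_1e_2^\top+e_2e_3^\top,\qquad\Pi=(A-I)^2/\gamma=e_1e_3^\top.$$
These choices give $\Pi B=e_3,e_2,e_1$, so $\|\mathcal D_S[0\ \Delta_B]\|\lesssim\|\Delta_B\|$ for all $\Delta_B$. Since $A$ has no stable eigenvalue, Lemma 3(c) completes the proof. ∎

**The Curse of Dimensionality.** Using a chain from [17] with an auxiliary input, [1] obtains a lower bound of order $4^{d_x}$. For the nilpotent single-input version of that chain, we find the exact exponential rate.

**Proposition 3.** *Let $m=d_x$, $Ae_1=0$, $Ae_j=2e_{j-1}$ for $j\ge2$, $B=e_m$ and $\beta\ge1$. Then $\Phi_\infty\asymp8^{m}/\sqrt\beta$. For white inputs, the right side of (8) is $\lesssim4^{m}/\sqrt{\beta NT}$.*

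*Proof.* Let $p_j=(4^j-1)/3$. Then $K_\star=0$, $P=\operatorname{diag}(p_j)$ and $\Gamma=\operatorname{diag}(p_{m+1-j})$. The last claim follows from $\|PA\Gamma\|\lesssim4^m$ and $d_{\mathsf{KL}}=\beta NT\|\Delta_B\|^2/2$.

Omitting terms with a zero index, (5) becomes
$$(\mathcal D_S\Delta)_j=2p_{m+1-j}\big(2p_{j-1}(\Delta_B)_{j-1}+p_m\Delta_{mj}+2P'_{m,j-1}\big),$$
$$P'_{mi}=2\sum_{t=0}^{i-1}4^t\big(p_{i-t-1}\Delta_{i-t-1,m-t}+p_{m-t-1}\Delta_{m-t-1,i-t}\big).$$
The diagonal of (9) gives $\Lambda_{11}\le(1+\beta)p_m$. Lemma 2(c) with $\Delta=[e_me_1^\top\ 0]$ then gives $\Phi_\infty\gtrsim p_m^{3/2}/\sqrt\beta$.

For the upper bound, take the stationary covariance under white inputs. It is diagonal, with $\Lambda_{jj}\ge4^{m-j}\beta$ for $j\le m$. For $\Delta=Z\Lambda^{-1/2}$ we get $\mathbf E|P'_{mi}|\lesssim2^{m+i}/\sqrt\beta$. Hence $\mathbf E|(\mathcal D_S\Delta)_j|\lesssim8^m2^{-j}/\sqrt\beta$, and we sum over $j$. ∎

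## 3 Extension to Few Trajectories

The learner in Theorem 2 uses many resets in order to apply feedback to an exploding state. If there are no explosive modes, as in Propositions 2 and 3, one trajectory is enough.

**Theorem 3.** *Let $K$ stabilize $S$. Suppose that $T\to\infty$, $\varepsilon\to0$ and $\varepsilon\sqrt{NT}\to\infty$, with $N\ge1$ arbitrary. Then $\liminf\sqrt{NT}\,\mathfrak M(\varepsilon;S)\ge\Phi_\infty(S)$. Moreover:*

*(a) If $\rho(A)\le1$, then $\sqrt{NT}\,\mathfrak M(\varepsilon;S)\to\Phi_\infty(S)$.*

*(b) There is $N_0$, depending only on the dimensions, such that $\limsup\sqrt{NT}\,\mathfrak M(\varepsilon;S)\le2\Phi_\infty(S)$ for every $A$ whenever $N\ge N_0$.*

*Proof.* The lower bound in Theorem 2 did not use $N\to\infty$.

(a) We use low-gain feedback [18]. Let $F_\delta$ and $P_\delta$ be the LQR gain and Riccati solution for the weights $(\delta I,I)$. As $\delta\downarrow0$, $P_\delta$ decreases to a solution $P_0\succeq0$ of the Riccati equation with zero state weight. Its kernel is $A$-invariant.

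On the quotient by this kernel, $P_0=A^\top(P_0^{-1}+BB^\top)^{-1}A$, so $\det(I+B^\top P_0B)=(\det A)^2\le1$. Thus $B=0$ and $|\det A|=1$ on the quotient. Stabilizability forces the quotient to be trivial, so $P_0=0$.

Take a nearly optimal $\Lambda\succ0$ in (9), and shrink it slightly so that $\operatorname{tr}\Lambda^{uu}<\beta$. Let $D=S\Lambda S^\top+\Sigma-\Lambda^{xx}\succeq0$ be its slack, and let $X$ solve $X=(A+BF_\delta)X(A+BF_\delta)^\top+D$. Then
$$\Lambda'=\Lambda+\begin{bmatrix}I\\F_\delta\end{bmatrix}X\begin{bmatrix}I\\F_\delta\end{bmatrix}^\top$$
has zero slack. Its input power is at most $\operatorname{tr}\Lambda^{uu}+\operatorname{tr}(P_\delta D)$, which is below $\beta$ for small $\delta$.

Play the feedback associated with $\Lambda'$. It is uniformly stabilizing near $S$. Hence it is eventually admissible, and $\mathbf E_{S'}V/(NT)\to\Lambda'\succeq\Lambda$ uniformly over the shrinking ball. The map from the noises to $z$ has bounded $\ell^2$ gain, so Lemma 4 applies with $\nu$ proportional to $NT$. Conclude by (11).

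(b) Drive the design of Lemma 3(b) with an independent copy of $\xi$. This is an admissible open-loop experiment. As in [8], split $z=z^u+z^w$ into the responses to input and noise, and use $zz^\top\preceq2z^u(z^u)^\top+2z^w(z^w)^\top$.

In the open-loop experiment the two parts keep their marginal laws and become independent. Hence $\mathbf E_{S'}V\succeq NT\Lambda_{\mathcal U}(S')/2\succeq NTH/2$. Apply Lemma 4 and (11), choosing $N_0\ge17d$ so that $1+\delta(N)\le\sqrt2$ for $N\ge N_0$. ∎

## 4 Discussion

The best attainable accuracy of an LQR policy gradient is the value of a convex program. This program separates limits of control that every learner must face, such as nearly uncontrollable explosive modes, from limits that a long experiment can circumvent.

Three questions remain open. Our matching upper bounds are asymptotic, and we do not quantify the sample size at which they take effect. For explosive systems with bounded $N$, we determine the constant only within a factor of two, and only when $N\ge N_0$. Finally, we have not treated the partially observed setting of [1].

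## References

1. I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni. How are policy gradient methods affected by the limits of control? arXiv:2206.06863, 2022.
2. M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.
3. S. Tu, B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. COLT, 2019.
4. H. Han, H. Yang. Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460, 2026.
5. B. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni. The fundamental limitations of learning linear-quadratic regulators. arXiv:2303.15637, 2023.
6. B. Lee, A. Tsiamis, N. Matni, M. Morari, J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.
7. A. Wagenmaker, M. Simchowitz, K. Jamieson. Task-optimal exploration in linear dynamical systems. ICML, 2021.
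8. A. Wagenmaker, K. Jamieson. Active learning for identification of linear dynamical systems. COLT, 2020.
9. K. Ito, A. Proutiere. Optimal centered active excitation in linear system identification. arXiv:2604.05518, 2026.
10. S. Tu, R. Frostig, M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.
11. Y. Zhou, S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.
12. A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
13. L. Gerencsér, H. Hjalmarsson, J. Mårtensson. Identification of ARX systems with non-stationary inputs: Asymptotic analysis with application to adaptive input design. *Automatica*, 2009.
14. E. Hazan, S. Kakade, K. Singh. The nonstochastic control problem. ALT, 2020.
15. J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.
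16. B. Anderson, J. Moore. *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.
17. A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. Pappas. Learning to control linear systems can be hard. COLT, 2022.
18. Z. Lin. *Low Gain Feedback*. Springer, 1999.

## A Auxiliary Lemmas

**The Design Program.**

*Proof of Lemma 2.* (a) Continuity and scaling are immediate. Increasing $C$ amounts to adding an independent centered Gaussian matrix, so monotonicity follows from Jensen's inequality.

(b) Along a segment of positive definite matrices, simultaneous diagonalization gives $\Lambda(s)=M\operatorname{diag}(\lambda_i(s))M^\top$ with each $\lambda_i$ affine. The function
$$v\mapsto\mathbf E\|\mathcal D_S(\Sigma^{1/2}Z\operatorname{diag}(v)M^{-1})\|$$
is convex and even in each coordinate. It is therefore nondecreasing on the positive orthant. Compose it with the convex functions $v_i=\lambda_i(s)^{-1/2}$.

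(c) Let $\mathsf n$ be a seminorm and $\|X\|_F=1$. Conditioning on $\langle Z,X\rangle$ gives $\mathbf E\,\mathsf n(Z)\ge\sqrt{2/\pi}\,\mathsf n(X)$. Take $\mathsf n(X)=\|\mathcal D_S(\Sigma^{1/2}X\Lambda^{-1/2})\|$. ∎

*Proof of Lemma 3.* Let $\bar\Phi$ be the infimum in (c). For $\tau=\infty$ we prove (a) and (b) with $\bar\Phi$ in place of $\Phi_\infty$. Then (a), applied with constant $S_j$ and $\Lambda_j$, gives $\Phi_\infty\ge\bar\Phi$. Part (b) gives the reverse inequality, because $\Lambda_{\mathcal U}(S)\in\mathcal C_\infty(S)$. This proves (c).

*(a), finite $\tau$.* Pass to a subsequence attaining the lower limit. The recursion and the budget bound all the matrices defining $\Lambda_j$, so we may assume $\Lambda_j\to\Lambda\in\mathcal C_\tau(S)$. White inputs supply some $\Lambda^\circ\succ0$ in this convex set. For any $\theta>0$, eventually
$$\Lambda_j+\delta_jI\preceq\Lambda+\theta\Lambda^\circ\in(1+\theta)\mathcal C_\tau(S).$$
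By Lemma 2(a), the lower limit is at least $\Phi_\tau/\sqrt{1+\theta}$.

*(a), $\tau=\infty$.* Choose $W$ so that $\|A_s\|<1$. Take a circle centered at zero, of radius less than one, that encloses the stable eigenvalues of $A$. Let $\Pi_j$ be the corresponding spectral projector of $A_j$. Then $W_j=W\Pi_j\to W$, and $W_jA_j=A_{s,j}W_j$ with $A_{s,j}\to A_s$.

The matrix $\bar\Lambda_j=\bar W_j\Lambda_j\bar W_j^\top$ satisfies (9) for this reduced system. In particular,
$$\operatorname{tr}\bar\Lambda_j^{xx}\le\Big(\|A_{s,j}\|\sqrt{\operatorname{tr}\bar\Lambda_j^{xx}}+\|W_jB_j\|\sqrt\beta\Big)^2+\operatorname{tr}(W_j\Sigma W_j^\top).$$
So $\bar\Lambda_j$ is bounded, and we may assume $\bar\Lambda_j\to\bar\Lambda\in\bar{\mathcal C}$. Fix $\bar\Lambda^\circ\succ0$ in $\bar{\mathcal C}$. By (3), eventually
$$(\Lambda_j+\delta_jI)^{-1}\succeq\bar W_j^\top(\bar\Lambda+\theta\bar\Lambda^\circ)^{-1}\bar W_j.$$
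By Lemma 2(a), the lower limit is at least $\bar\Phi/\sqrt{1+\theta}$. In both cases, joint continuity gives the same conclusion for $\phi_{S_j}$.

*(b), finite $\tau$.* Take a nearly optimal sequence $(\Lambda_t)$, and use the feedback associated with $\Lambda_t$ at time $t$. By induction, $\mathbf E_Sz_tz_t^\top=\Lambda_t$. Expressing the inputs in terms of $\xi$ gives a linear design with $\|\mathcal U\|_F^2\le\beta T$. Let $H$ be a slightly smaller multiple of $\frac1T\sum_t\Lambda_t$. Scale $\mathcal U$ by a factor $s<1$ close to one, and use continuity in $(S',s)$.

*(b), $\tau=\infty$.* Take a nearly optimal $\bar\Lambda\succ0$ in $\bar{\mathcal C}$, with slack $D$. Adding $\sum_kA_s^kD(A_s^k)^\top$ to its state block removes the slack and does not increase the objective. Apply the associated feedback to $Wx_t$, and write $z_t=\sum_{k\le t}G_k\xi_{t-k}$ for the resulting trajectory of $S$.

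The matrices $\bar WG_k$ decay exponentially, and $\sum_k\bar WG_kG_k^\top\bar W^\top=\bar\Lambda$. So the inputs define a block Toeplitz design with $\|\mathcal U\|_F^2\le\beta T$ and with $\|\mathcal U\|$ bounded in $T$.

For $m\ge1$ the matrices $H_m=\sum_{k\le m}G_kG_k^\top$ are positive definite, and $H_m^{-1}$ decreases to some $C\succeq0$. We claim that $C\preceq\bar W^\top\bar\Lambda^{-1}\bar W$.

Since $CH_mC\preceq C$, every $v=(v_x,v_u)$ in the range of $C$ has $\sup_mv^\top H_mv<\infty$. A disturbance $y\in\ker W$ produces the states $A^ky$ and no input. Hence $v_x^\top A^ky\to0$ for every such $y$. As $A$ has no stable eigenvalue on $\ker W$, this forces $v_x\perp\ker W$. Thus $C=\bar W^\top\bar C\bar W$ for some $\bar C\succeq0$.

The inequality $C\preceq H_m^{-1}$ now gives $\|\bar C^{1/2}\bar WH_m\bar W^\top\bar C^{1/2}\|\le1$. Letting $m\to\infty$ proves the claim. We may therefore fix $m$, and a slightly smaller multiple $H$ of $H_m$, with $\phi_S(H^{-1})<\bar\Phi+\theta$.

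Under the design $s\mathcal U$ and the system $S'$, the impulse response $G_k(S',s)$ is polynomial in $(S',s)$, and
$$\Lambda_{s\mathcal U}(S')\succeq\Big(1-\frac mT\Big)\sum_{k\le m}G_k(S',s)G_k(S',s)^\top.$$
The right side dominates $H$ for $s<1$ close to one, $S'$ close to $S$, and all large $T$. Continuity of $\phi_{S'}(H^{-1})$ completes the proof. ∎

**Least Squares.**

*Proof of Lemma 4.* For i.i.d. trajectories, the covariance matrix in the hypothesis is block diagonal with blocks of trace $v^\top Gv/N$. This proves the last assertion.

Index the samples chronologically, and put
$$y_i=G^{-1/2}z_i,\qquad U=\sum_iy_iy_i^\top,\qquad M=\sum_i\Sigma^{-1/2}w_iy_i^\top.$$
Then $\Xi:=\Sigma^{-1/2}(\hat S-S')G^{1/2}=MU^{-1}$ and $\mathbf E\|M\|_F^2=d_xd$.

*Moments.* For a unit vector $v$, the variable $v^\top Uv$ is a weighted sum of independent $\chi_1^2$ variables. The weights are at most $1/\nu$ and sum to one. So its variance is at most $2/\nu$, and all its positive moments are bounded. By concavity of the logarithm,
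$$\mathbf Ee^{-tv^\top Uv}\le\big(1+2t/(17d)\big)^{-17d/2}.$$
Integrating against $t^{8d-1}$ gives $\mathbf E(v^\top Uv)^{-8d}\le C$.

Now $(\det U)^{-1/2}$ is the average of $(v^\top Uv)^{-d/2}$ over the unit sphere. Jensen's inequality therefore gives $\mathbf E(\det U)^{-8}\le C$. Since $\|U^{-1}\|\le(\operatorname{tr}U)^{d-1}/\det U$, Cauchy–Schwarz gives $\mathbf E\|U^{-1}\|^4\le C$. By Hölder's inequality,
$$\mathbf E\|\Xi\|_F^{4/3}\le(\mathbf E\|M\|_F^2)^{2/3}(\mathbf E\|U^{-1}\|^4)^{1/3}\le C.$$

*Gaussian limit.* Consider any sequence of instances with $\nu\to\infty$. Then $U\to I$ in probability. Define $M'$ and $U'$ by replacing $y_i$ with $y_i\mathbf 1\{\sum_{j\le i}\|y_j\|^2\le2d\}$. They equal $M$ and $U$ with probability tending to one.

Each truncated regressor is determined before $w_i$ is drawn. Successive conditioning therefore gives, for every matrix $X$,
$$\mathbf E\exp\big(\mathrm i\langle X,M'\rangle+\tfrac12\operatorname{tr}(XU'X^\top)\big)=1.$$
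As $U'$ is bounded and tends to $I$ in probability, $M'$ converges in law to $Z$, and so does $\Xi$. The moment bound upgrades this to convergence in the Wasserstein distance $W_1$ for the Frobenius norm.

Since the sequence was arbitrary, $\delta(\nu)=\sqrt{\pi/2}\,\sup W_1(\Xi,Z)$ tends to zero, where the supremum is over all instances with parameter $\nu$. By Lemma 2(c), the map $X\mapsto\|\mathcal D_{S'}(\Sigma^{1/2}XG^{-1/2})\|$ is Lipschitz with constant $\sqrt{\pi/2}\,\phi_{S'}(G^{-1})$. This gives the second inequality. ∎
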